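\documentclass[prx,twocolumn,floatfix,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm,bm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NT}{N_{\rm TMSS}}
\newcommand{\NC}{N_{\rm coh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Counting Copies in Continuous Variable Quantum Learning:\\
A Sharp No-Free-Lunch Theorem for Identifying Unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum No-Free-Lunch theorems credit entangled training data with an exponential saving in the learning of a unitary, but they count distinct training states rather than copies. Here we determine the largest possible saving in copies. We compare two-mode squeezed states of squeezing $r$ with Gaussian random coherent states of the same mean input energy, allowing joint measurements and unlimited computation in both cases. For every set of $m$-mode unitaries, with no assumption of Gaussianity, cutoff or bounded energy, identifying the target from coherent states takes at most $O(\lceil \ln(8m)/\ln\coth r\rceil)$ times as many copies. This factor is optimal for all $m$ and $r$. In finite dimension, the same argument replaces Bell pairs by random product states at a logarithmic cost, and by 2-design states at a constant cost. Entanglement is worth more when less is asked of the learner. For approximate learning, with fixed squeezing, a fixed large enough bound on the output energy per mode, and a small fixed error that may grow by a constant factor, the largest saving is $\Theta(m)$. For learning one property of the target, it can be exponential in $m$.
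\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Learning a unitary from its action on training states underlies quantum compiling~\cite{khatri,arrazola} and the characterization of optical devices. In a continuous variable (CV) experiment the cheapest training states are coherent states. Two-mode squeezed states (TMSS), which entangle each input mode with a reference mode, are much harder to prepare and to store. It is therefore important to know how much data they can save.

Quantum No-Free-Lunch (NFL) theorems suggest that the saving is enormous. An arbitrary unitary is fixed by one entangled training state of full Schmidt rank, whereas the number of unentangled states required grows exponentially with the system size~\cite{poland,sharma}. Volkoff, Holmes and Sornborger~\cite{vhs} brought this theory to CV systems and used it to motivate compiling with TMSS. They also pointed out its main limitation: it counts different training states and assumes that each is learned perfectly. They asked for an extension to imperfect learning, where every copy has to be paid for.

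Copy counts have since been found for several particular families of targets~\cite{wang,zhao,fanizza,zhaozhuang}. Such results cannot exclude a large advantage for some other family, and there is good reason to look for one. A single Bell measurement identifies any of the $4^m$ Pauli operators on $m$ qubits, and entanglement provably saves exponentially many copies in the learning of noisy channels~\cite{chen,oh}.

In this paper we compare the two kinds of training data for all families of unitaries at once. Our main theorem states that if $n$ copies of a TMSS identify the members of a set of $m$-mode unitaries, then so do $O(kn)$ random coherent states with the same mean input energy, where
\begin{equation}\label{eq:k}
 k=k(m,r):=\left\lceil\frac{\ln(8m)}{\ln\coth r}\right\rceil
 \le\big\lceil(1+2\bar n)\ln(8m)\big\rceil .
\end{equation}
Here $r$ is the squeezing parameter and $\bar n=\sinh^2r$ is the mean photon number per input mode. The set may be infinite, and its members may be non-Gaussian and may create unlimited energy. The factor $k$ is optimal for every $m$ and $r$. The theorem concerns data alone: both learners may measure all their copies jointly, and we place no bound on their running time.

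We also show that the answer depends sharply on how completely the target must be learned. At fixed squeezing, the largest saving is logarithmic in $m$ for identification. It is linear in $m$ for approximate learning at fixed error and bounded output energy, and it can be exponential in $m$ for a single property. Table~\ref{tab:summary} lists these results with their conditions.

Section~\ref{sec:back} sets up the problem and reviews earlier work. Section~\ref{sec:overlap} relates coherent state overlaps to TMSS overlaps. Section~\ref{sec:nfl} proves the main theorem, its optimality and its discrete variable counterpart. Section~\ref{sec:partial} treats approximate and partial learning, and Section~\ref{sec:disc} concludes.

\begin{table*}[t]
\caption{Largest factor, over all sets of unitaries, by which entangled training data reduces the number of copies.}
\label{tab:summary}
\begin{tabular}{p{0.2\linewidth}p{0.23\linewidth}p{0.25\linewidth}p{0.12\linewidth}p{0.14\linewidth}}
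\hline
Task & Unentangled data & Conditions & Factor & Result\\
\hline
Identification & random coherent states & any $m$ and $r$ & $\Theta(k(m,r))$ & Theorems \ref{th:main}, \ref{th:tight}\\
Identification & random product states & $m$ qubits & $\Theta(\ln 2m)$ & Corollary \ref{cor:dv}\\
Identification & 2-design states & any finite dimension & $\Theta(1)$ & Corollary \ref{cor:dv}\\
Risk $\epsilon$ versus $K\epsilon$ & random coherent states & fixed $r$, $E\ge\bar n+1$, small $\epsilon$ & $\Theta(m)$ & Theorems \ref{th:approx}, \ref{th:sep}\\
One property & random coherent states & fixed $r$ & $e^{\Omega(m)}$ & Theorem \ref{th:sep}\\
\hline
\end{tabular}
\end{table*}

\section{Background}\label{sec:back}

\subsection{Training data}

Let $\HH$ be the Hilbert space of $m$ modes. The target acts on a register $A$ with annihilation operators $a=(a_1,\dots,a_m)$, and a reference register $B$ has annihilation operators $b$. Fix $r>0$ and write $t=\tanh r$. The TMSS and its image under a unitary $U$ are
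\begin{equation}
 \ket{\tau}=(1-t^2)^{m/2}e^{t\,a^\dagger\cdot b^\dagger}\ket{0},\quad
 \ket{\tau_U}=(U\otimes\II)\ket{\tau}.
\end{equation}
An \emph{entangled sample} is one copy of $\ket{\tau_U}$. A \emph{coherent sample} is one copy of $U\ket{\alpha}$ together with the classical label $\alpha\in\mathbb{C}^m$, drawn from
\begin{equation}
 \mu(d\alpha)=(\pi\bar n)^{-m}e^{-\|\alpha\|^2/\bar n}\,d^{2m}\alpha .
\end{equation}
Each sample uses the target once. In both cases the average input is the thermal state $\rho$ with $\bar n$ photons per mode.

Let $\CC$ be a set of unitaries that are distinct up to phase. We write $\NT(\CC)$ for the least number of entangled samples from which some measurement returns $U$ with probability at least $2/3$, for every $U\in\CC$. We define $\NC(\CC)$ in the same way from independent coherent samples. There the measurement may depend on the labels, and the probability includes the draw of the labels.

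Entangled samples are the strongest data with this average input. Indeed, $\ket{\tau}^{\otimes n}$ purifies $\rho^{\otimes n}$. Any labelled ensemble of training states with average input $\rho^{\otimes n}$, however entangled, can therefore be produced by acting on the reference registers alone.

Throughout, $K$, $C$ and $c$ denote positive absolute constants whose values may change from one statement to the next. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

\subsection{Earlier comparisons}

Wang \emph{et al.}~\cite{wang} proved NFL theorems with finitely many shots for Haar random targets and separate measurements of each copy. They raised the question of what happens when both the data and the measurements are entangled. Zhao \emph{et al.}~\cite{zhao} bounded the cost of learning qubit circuits with a given number of gates, with and without a reference system. For CV systems, efficient algorithms are known for Gaussian unitaries~\cite{fanizza} and for two non-Gaussian families~\cite{zhaozhuang}. Out-of-distribution bounds~\cite{caro,favre} hold for arbitrary unitaries, but they compare the risks defined by different input ensembles rather than the optimal numbers of samples.

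A general comparison of sample numbers can be obtained by counting, in the manner of Servedio and Gortler~\cite{servedio}. On $m$ qubits, Holevo's bound shows that a set identified from $n$ Bell samples has $\ln|\CC|=O(mn)$. If its members are pairwise well separated, then $O(\ln|\CC|)$ unentangled samples suffice (see Refs.~\cite{harrow,chiribella} for bounds of this type). Even in that favorable case the argument loses a factor of $m$. For CV systems without an energy bound it gives nothing, since one sample can identify infinitely many targets. Our proof never uses the size of $\CC$.

\section{Coherent state overlaps}\label{sec:overlap}

\subsection{Cost functions}

Heterodyne detection of $B$ turns an entangled sample into a coherent sample, a fact that is widely used in benchmarking~\cite{bai}. We need it as a linear map. For $\Phi\in\HH\otimes\HH$, put $\gamma=\bar\alpha/t$ and
\begin{equation}\label{eq:iso}
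 \ket{\Phi(\alpha)}:=(1-t^2)^{-m/2}e^{(1-t^2)\|\gamma\|^2/2}\,{}_B\!\braket{\gamma|\Phi}.
\end{equation}
Completeness of the coherent states and a direct calculation give, respectively,
\begin{equation}\label{eq:iso2}
 \EE\|\Phi(\alpha)\|^2=\|\Phi\|^2,\qquad \ket{\tau_U(\alpha)}=U\ket{\alpha}.
\end{equation}

The state $\ket{\tau}$ is the vacuum of the $2m$ modes
\begin{equation}
 \tilde a=a\cosh r-b^\dagger\sinh r,\quad
 \tilde b=b\cosh r-a^\dagger\sinh r .
\end{equation}
Let $\ket{l,j}$, with $l,j\in\mathbb{N}^m$, be their Fock basis, and let $|l|=\sum_il_i$. Define
\begin{equation}\label{eq:Omega}
 \Omega:=\sum_{l,j}t^{|l|+|j|}\ket{l,j}\!\bra{l,j},\qquad \Omega_U:=U\Omega U^\dagger ,
\end{equation}
where $U$ acts on $A$. Then $0\le\Omega_U\le\II$ and $\Omega_U\tau_U=\tau_U$. The value of $k$ in Eq.~\eqref{eq:k} is chosen so that $t^k\le1/(8m)$, and hence
\begin{equation}\label{eq:trace}
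 \Tr\Omega_U^k=(1-t^k)^{-2m}\le 4/3 .
\end{equation}

We use the complex Hermite polynomials~\cite{ito}, defined by
\begin{equation}
 e^{u\cdot\bar z+v\cdot z-u\cdot v}=\sum_{l,j}\frac{u^lv^j}{\sqrt{l!\,j!}}\,h_{lj}(\alpha),\qquad z=\frac{\alpha}{\sqrt{\bar n}} .
\end{equation}
They form an orthonormal basis of $L^2(\mu)$. They satisfy $\overline{h_{lj}}=h_{jl}$ and $h_{lj}(e^{i\theta}\alpha)=e^{i(|j|-|l|)\theta}h_{lj}(\alpha)$.

\begin{lemma}\label{lem:hermite}
If $\Phi=\sum_{l,j}\Phi_{lj}\ket{l,j}$, then in $L^2(\mu)$
\begin{equation}\label{eq:hermite}
 \braket{\alpha|\Phi(\alpha)}=\sum_{l,j}t^{|l|}\,\Phi_{lj}\,h_{lj}(\alpha).
\end{equation}
\end{lemma}
\begin{proof}
For $\Phi=e^{x\cdot a^\dagger}e^{y\cdot a}\ket{\tau}$, the left side is $e^{x\cdot\bar\alpha+y\cdot\alpha}$. Since $a=\tilde a\cosh r+\tilde b^\dagger\sinh r$, this vector equals
\begin{equation*}
 e^{t\,u\cdot v}\,e^{u\cdot\tilde a^\dagger+v\cdot\tilde b^\dagger}\ket{\tau},\qquad u=x\cosh r,\quad v=y\sinh r .
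\end{equation*}
Thus $e^{u\cdot\tilde a^\dagger+v\cdot\tilde b^\dagger}\ket{\tau}$ is mapped to $e^{tu\cdot\bar z+v\cdot z-tu\cdot v}$. The map is bounded by Eq.~\eqref{eq:iso2}, so we may compare the coefficients of $u^lv^j$.
\end{proof}

As a first application we compare two cost functions from Ref.~\cite{vhs}, the Loschmidt echo TMSS cost and the averaged coherent state cost. We take the latter with the Gaussian weight $\mu$ and call it the \emph{risk}:
\begin{align}
 C_{\rm TMSS}(U,V)&:=1-|\braket{\tau_U|\tau_V}|^2,\\
 R(U,V)&:=1-\EE|\braket{\alpha|U^\dagger V|\alpha}|^2 .
\end{align}
Note that $\sqrt R$ is a root mean square trace distance and so obeys the triangle inequality. For all unitaries $U$ and $V$,
\begin{equation}\label{eq:costs}
 (1-t)C_{\rm TMSS}\le1-\braket{\tau_V|\Omega_U|\tau_V}\le2R\le2C_{\rm TMSS}.
\end{equation}
The first inequality is the spectral gap of $\Omega_U$. The last is Jensen's inequality, because $\EE\braket{\alpha|U^\dagger V|\alpha}=\braket{\tau_U|\tau_V}$. For the middle one, apply Lemma~\ref{lem:hermite} to the unit vectors $x=U^\dagger\tau_V$ and $y=V^\dagger\tau_U$. The two resulting functions are complex conjugates, so
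\begin{equation*}
 1-R=\sum_{l,j}t^{|l|+|j|}x_{lj}y_{jl}\le\|\Omega x\|\le\braket{x|\Omega|x}^{1/2}.
\end{equation*}

\subsection{A phase filter}

Equation~\eqref{eq:hermite} damps the index $l$ but not the index $j$. The physical reason is that every function of the annihilation operators preserves all coherent states up to a scalar. This leaves infinitely many undamped directions, which would ruin the counting argument below. We remove them by filtering the dependence on the common phase of the input amplitudes.

Let $\PP$ be the operator on $L^2(\mu)$ that multiplies $h_{lj}$ by $2$, $1$ or $0$ according as $|j|<|l|$, $|j|=|l|$ or $|j|>|l|$. On the surviving terms $t^{2|l|}\le t^{|l|+|j|}$. Lemma~\ref{lem:hermite}, applied to $U^\dagger\Phi$, therefore gives
\begin{equation}\label{eq:filter}
 \EE\big|\PP\braket{\alpha|U^\dagger|\Phi(\alpha)}\big|^2\le4\braket{\Phi|\Omega_U|\Phi}
\end{equation}
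for every vector $\Phi$ and every unitary $U$. We apply $\PP$ to matrix-valued functions entry by entry. No information about a Hermitian matrix function $G$ is lost, since
\begin{equation}\label{eq:re}
 G=\tfrac12\big[\PP G+(\PP G)^\dagger\big].
\end{equation}

The filter is unbounded in the expected trace norm, but a weaker estimate will be enough. Let $\nu_s(X)$ be the number of singular values of $X$ that exceed $s$, and recall that
\begin{equation}\label{eq:weyl}
 \nu_{s+s'}(X+X')\le\nu_s(X)+\nu_{s'}(X').
\end{equation}

\begin{lemma}\label{lem:weak}
For any square matrix $Y$ with entries in $L^2(\mu)$ and any $s>0$,
\begin{equation}
 \EE\,\nu_s(\PP Y)\le64\,\EE\|Y\|_1/s .
\end{equation}
\end{lemma}

This is the matrix form of Kolmogorov's weak-type inequality~\cite{randri}. Appendix~\ref{app:weak} recalls the short proof.

\section{No-Free-Lunch theorems for identification}\label{sec:nfl}

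\subsection{Arbitrary sets of CV unitaries}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that, for all $m\ge1$, all $r>0$ and every set $\CC$ of $m$-mode unitaries,
\begin{equation}
 \NT(\CC)\le\NC(\CC)\le K\,k(m,r)\,\NT(\CC).
\end{equation}
\end{theorem}

For example, any family whose states $\ket{\tau_U}$ are orthogonal is identified by $O(k)$ coherent samples, however many members it has.

The idea is that $\Omega_U$ has few large eigenvalues. Distinguishable states cannot crowd into a small subspace, so few rivals $V$ can resemble $U$ on coherent inputs. A union bound over the rivals still fails, because infinitely many of them may share a small common component. The next lemma removes such components. Its truncated expansion resembles the almost-power states of Ref.~\cite{renner}.

\begin{lemma}\label{lem:pack}
For each $0<\delta\le1/5$ there is an integer $\ell$, depending only on $\delta$, with the following property. Let $k\ge1$ be an integer, and let $\{\Psi_U\}$ be a finite family of unit vectors. Suppose there are operators $M_U\ge0$ and $0\le\Lambda_U\le\II$ such that
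\begin{gather*}
 \textstyle\sum_UM_U\le\II,\qquad\braket{\Psi_U|M_U|\Psi_U}\ge1-\delta^2,\\
 \Lambda_U\Psi_U=\Psi_U,\qquad\Tr\Lambda_U^k\le3/2 .
\end{gather*}
Then there are vectors $\Phi_V$ with $\|\Phi_V-\Psi_V^{\otimes\ell k}\|\le\delta$ such that, for every $U$,
\begin{equation}\label{eq:pack}
 \sum_{V\ne U}\braket{\Phi_V|\Lambda_U^{\otimes\ell k}|\Phi_V}\le\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\Psi_V=e_V+f_V$ with $e_V=M_V\Psi_V$. Then $\|e_V\|\le1$ and $\|f_V\|\le\delta$. Since $\ket{e_V}\!\bra{e_V}\le M_V^2\le M_V$, we also have
\begin{equation}\label{eq:bessel}
 \sum_V\ket{e_V}\!\bra{e_V}\le\II .
\end{equation}
Expand $(e_V+f_V)^{\otimes2k}$, and let $\Xi_V$ be the sum of the terms with at least $k$ factors $e_V$. The omitted terms have total norm at most $4^k\delta^{k+1}\le\delta$. We set
\begin{equation*}
 \Phi_V:=\Xi_V\otimes\Psi_V^{\otimes(\ell-2)k}.
\end{equation*}
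Fix $U$, and abbreviate $\Lambda=\Lambda_U$ and $p_V=\braket{\Psi_V|\Lambda|\Psi_V}$. The term $V$ in Eq.~\eqref{eq:pack} is $\braket{\Xi_V|\Lambda^{\otimes2k}|\Xi_V}p_V^{(\ell-2)k}$. We split the sum according to the size of $p_V$.

\emph{Rivals with $p_V<3/4$.} The triangle inequality over the at most $4^k$ terms of $\Xi_V$, followed by Jensen's inequality, gives
\begin{equation*}
 \braket{\Xi_V|\Lambda^{\otimes2k}|\Xi_V}\le16^k\braket{e_V|\Lambda|e_V}^k\le16^k\braket{e_V|\Lambda^k|e_V}.
\end{equation*}
By Eq.~\eqref{eq:bessel}, these rivals contribute at most
\begin{equation}\label{eq:far}
 \tfrac32\big[16\,(3/4)^{\ell-2}\big]^k .
\end{equation}

\emph{Rivals with $p_V\ge3/4$.} The second eigenvalue $\lambda$ of $\Lambda$ obeys $\lambda^k\le1/2$, so $1-\lambda\ge1/(2k)$. Also $|\braket{\Psi_U|\Psi_V}|\le\|M_U\Psi_V\|+\|f_U\|\le2\delta$. Therefore
\begin{equation}\label{eq:gap}
 p_V\le1-(1-\lambda)(1-4\delta^2)\le1-\frac1{4k}.
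\end{equation}
For $3/4\le p<1$, let $\Pi$ be the spectral projector of $\Lambda$ for the interval $[2p-1,1]$. Since $2p-1\ge p^3$, its rank is at most $\frac32p^{-3k}$. If $p_V\ge p$, Markov's inequality gives $\|\Pi\Psi_V\|^2\ge1/2$, and so $\|\Pi e_V\|\ge2^{-1/2}-\delta\ge1/2$. By Eq.~\eqref{eq:bessel}, at most $6p^{-3k}$ rivals have $p_V\ge p$. The $i$th largest value of $p_V$ in this group thus satisfies $p_V^{3k}\le6/i$, whence $\sum p_V^{6k}\le60$. Using Eq.~\eqref{eq:gap} and $\|\Xi_V\|\le6/5$, the group contributes at most
\begin{equation}\label{eq:near}
 90\,e^{-(\ell-8)/4}.
\end{equation}

For $\ell$ large enough, independently of $k$, both \eqref{eq:far} and \eqref{eq:near} are at most $\delta^2/2$.
\end{proof}

Lemma~\ref{lem:weak} controls most eigenvalues of a matrix but not all of them. The following lemma shows that this suffices for decoding, provided that it holds for every subfamily.

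\begin{lemma}\label{lem:decode}
Let $\{\psi_U(\alpha)\}$ be a finite family of unit vectors depending on a random label $\alpha$, and let $\zeta=10^{-2}$. Suppose that the Gram matrix $G$ of every subfamily, of any size $L$, satisfies $\EE\,\nu_\zeta(G-\II)\le\zeta L$. Then some $\alpha$-dependent measurement identifies every $U$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Fix a prior and order the family so that its weights satisfy $w_1\ge w_2\ge\cdots$. Adjoin new orthonormal vectors $\ket i$ to the Hilbert space, and put
\begin{equation*}
 \psi_i'=(\psi_i\oplus\sqrt\zeta\ket i)/\sqrt{1+\zeta}.
\end{equation*}
Measure in the Gram--Schmidt basis of $\psi'_1,\psi'_2,\dots$, and let $q_i$ be the probability of outcome $i$ in the state $\psi'_i$. If $G$ is the Gram matrix of $\psi_1,\dots,\psi_L$, then
\begin{equation*}
 \prod_{i\le L}q_i=\det\frac{G+\zeta\II}{1+\zeta}.
\end{equation*}
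Each eigenvalue of $G$ that is at least $1-\zeta$ contributes at most $\zeta$ to $-\ln\det$. Every other eigenvalue contributes at most $\ln101$. Hence, for every $L$,
\begin{equation*}
 \EE\sum_{i\le L}(1-q_i)\le\zeta(1+\ln101)L<0.06\,L .
\end{equation*}
The weights decrease, so summation by parts gives $\EE\sum_iw_i(1-q_i)\le0.06$. The trace distance between $\psi_i$ and $\psi_i'$ is at most $\sqrt\zeta$, and so the average error on the true states is at most $0.16$.

This holds for every prior. The achievable vectors of error probabilities form a convex set, so by the separating hyperplane theorem one of them has all entries below $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The first inequality follows by heterodyning the reference registers. For the second, suppose first that $\CC$ is finite, and set $\delta=10^{-10}$.

By repetition and majority vote, $n=O(\NT(\CC))$ entangled samples identify every target with error at most $\delta^2$. The vectors $\Psi_U=\tau_U^{\otimes n}$ lie in the symmetric subspace. We compress the measurement to this subspace, and let $\Lambda_U$ be the restriction of $\Omega_U^{\otimes n}$ to it. The eigenvectors of $\Lambda_U$ are labelled by multisets of $n$ eigenvectors of $\Omega_U$. By Eq.~\eqref{eq:trace}, the multisets with exactly $i$ entries other than $\tau_U$ contribute at most $3^{-i}$ to $\Tr\Lambda_U^k$. Thus $\Tr\Lambda_U^k\le3/2$, whatever the value of $n$. Lemma~\ref{lem:pack} now supplies vectors $\Phi_V$ on $N=\ell kn$ copies.

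Regard $N$ coherent samples as a single sample on $mN$ modes, with label $\alpha$ and state $\psi_U(\alpha)=U^{\otimes N}\ket\alpha$. Section~\ref{sec:overlap} applies to these modes, with $\Omega_U^{\otimes N}$ in place of $\Omega_U$. For a subfamily of size $L$, define the random $L\times L$ matrices
\begin{equation*}
 G_{UV}=\braket{\psi_U(\alpha)|\psi_V(\alpha)},\quad
 G'_{UV}=\braket{\psi_U(\alpha)|\Phi_V(\alpha)},
\end{equation*}
and $Z=G-G'$. We have $Z=X^\dagger Y$, where $X$ has columns $\psi_U(\alpha)$ and $Y$ has columns $(\tau_V^{\otimes N}-\Phi_V)(\alpha)$. Equation~\eqref{eq:iso2} gives
\begin{equation}\label{eq:Z}
 \EE\|Z\|_1\le\sqrt L\;\EE\|Y\|_2\le\delta L .
\end{equation}
It also gives $\EE|G'_{UU}-1|^2\le\delta^2$. The filter $\PP$ has norm $2$ on $L^2(\mu)$, and the off-diagonal entries of $\PP G'$ are controlled by Eqs.~\eqref{eq:filter} and \eqref{eq:pack}. Together these bounds yield
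\begin{equation}\label{eq:Gp}
 \EE\|\PP(G'-\II)\|_2^2\le8\delta^2L .
\end{equation}

Let $s=\sqrt\delta$. Equation~\eqref{eq:Gp} implies $\EE\,\nu_s(\PP(G'-\II))\le8\delta L$. Equation~\eqref{eq:Z} and Lemma~\ref{lem:weak} imply $\EE\,\nu_s(\PP Z)\le64sL$. The matrix $G-\II$ is Hermitian, so Eqs.~\eqref{eq:re} and \eqref{eq:weyl} give
\begin{equation}
 \EE\,\nu_{2s}(G-\II)\le2\,\EE\,\nu_{2s}\big(\PP(G-\II)\big)\le144\,sL .
\end{equation}
Since $144s<\zeta$, Lemma~\ref{lem:decode} applies and shows that $\NC(\CC)\le N$.

Finally, let $\CC$ be infinite with $\NT(\CC)$ finite. The states $\tau_U$ are then uniformly separated in a separable space, so $\CC$ is countable. One value of $N$ works for all its finite subsets. Along an increasing sequence of subsets that exhausts $\CC$, take a weak-$*$ limit point of the $\alpha$-dependent measurement operators. The limits are positive, sum to at most $\II$, and retain the success probability $3/4$.
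\end{proof}

Theorem~\ref{th:main} also transfers lower bounds. To show that a family is hard to identify from entangled samples, it is enough to show this for coherent samples, at the cost of a factor $O(k)$.

\subsection{Optimality}

The factor $k$ cannot be improved, even if the learner is free to choose its coherent states.

\begin{theorem}\label{th:tight}
For all $m\ge1$ and $r>0$ there is a set $\CC$ of $2^m$ unitaries with $\NT(\CC)=1$ and $\NC(\CC)\ge c\,k(m,r)$. The lower bound holds for every protocol that feeds a coherent state into each use of the target, even with adaptively chosen amplitudes of unlimited size and with quantum memory.
\end{theorem}
\begin{proof}
Scale the position quadrature $x$ of one mode so that it is standard normal in the thermal state. In a coherent state it is then normal with some mean $y$ and with variance $v=(1-t^2)/(1+t^2)$. For $x_0>0$, let $\phi(x)=\pi x/x_0$ on $[-x_0,x_0]$ and $\phi(x)=\pi\operatorname{sgn}x$ elsewhere. With $\xi$ standard normal, put
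\begin{equation*}
 g(y,v)=\EE\,e^{i\phi(y+\sqrt v\,\xi)}.
\end{equation*}
The real number $g(0,1)$ moves from $-1$ to $1$ as $x_0$ grows. Fix $x_0$, an absolute constant, so that $g(0,1)=0$. Let $W=e^{i\phi(x)}$ and
\begin{equation*}
 \CC=\{W^{s_1}\otimes\cdots\otimes W^{s_m}:s\in\{0,1\}^m\}.
\end{equation*}
The states $\tau_U$ are orthogonal, so $\NT(\CC)=1$.

We claim that $|\braket{\alpha|W|\alpha}|=|g(y,v)|\ge t^C$ for all $\alpha$. Since $\phi$ is Lipschitz, $|g|^2\ge1-(\pi/x_0)^2v$. As $v\le\ln(1/t)$, this proves the claim for $v$ below some absolute constant $v_0$.

Now consider the strip $v_0\le v\le1$. The function $\sin\phi$ is odd and is nonnegative for $x>0$. Hence $\Im g$ has the sign of $y$, and $\partial_y\Im g(0,1)>0$. Also $\Re g$ is even in $y$, and $\partial_v\Re g(0,v)<0$ because $\cos\phi$ decreases with $|x|$. So $(0,1)$ is the only zero of $g$ in the strip, and the Jacobian there is invertible. Moreover $g\to-1$ uniformly as $|y|\to\infty$. By compactness, $|g|\ge c(1-v)\ge ct^2$ in the strip. There $t$ is bounded away from $1$, and the claim follows.

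Let $\chi_0,\chi_1$ be qubit states with overlap $\eta=t^C$. By the claim, for each $\alpha$ there are unit vectors $\omega_0,\omega_1$ such that $\chi_i\mapsto W^i\ket\alpha\otimes\omega_i$ is an isometry. Coherent states are products over the modes. Any protocol of the stated kind with $N$ uses can therefore be simulated from $\bigotimes_j\chi_{s_j}^{\otimes N}$. Optimal guessing probabilities multiply over independent systems~\cite{krs}, so for uniform $s$ the success probability is at most
\begin{equation*}
 \Big[\tfrac12\big(1+\sqrt{1-\eta^{2N}}\big)\Big]^m .
\end{equation*}
For this to reach $2/3$ we need $\eta^{2N}\le\min\{8/9,2/m\}$. Thus $N\ge c\ln(8m)/\ln(1/t)$, and also $N\ge1$.
\end{proof}

\subsection{Discrete variable systems}

The same argument applies in the setting of the original entanglement-assisted NFL theorem~\cite{sharma}. Let $N_{\rm Bell}(\CC)$ be the number of copies of $(U\otimes\II)\ket{\Phi^+}$ needed for identification, where $\ket{\Phi^+}$ is maximally entangled.

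\begin{corollary}\label{cor:dv}
Every set $\CC$ of unitaries on $\mathbb{C}^d$ can be identified from $KN_{\rm Bell}(\CC)$ labelled inputs drawn from a state 2-design. On $m$ qubits, $K\ln(2m)N_{\rm Bell}(\CC)$ products of uniformly random single-qubit stabilizer states suffice, and for these inputs the logarithm is necessary.
\end{corollary}
\begin{proof}
For a random input $\ket\varphi$, replace Eq.~\eqref{eq:iso} by $\ket{\Phi(\varphi)}=\sqrt d\,{}_B\!\braket{\bar\varphi|\Phi}$. Equation~\eqref{eq:iso2} still holds, and
\begin{equation*}
 \EE|\braket{\varphi|\Phi(\varphi)}|^2=\braket{\Phi|\Omega|\Phi},\quad
 \Omega:=d\,\EE\ket{\varphi,\bar\varphi}\!\bra{\varphi,\bar\varphi}.
\end{equation*}
For a 2-design, $\Omega=(\II+d\ket{\Phi^+}\!\bra{\Phi^+})/(d+1)$ is the familiar verification operator~\cite{zhu}, and $\Tr\Omega^3\le9/8$. For product inputs, $\Omega$ is the $m$th tensor power of the $d=2$ operator. Then $\Tr\Omega^k=(1+3^{1-k})^m\le4/3$ once $3^k\ge12m$. The proof of Theorem~\ref{th:main} now goes through without the filter, using $\nu_s(Z)\le\|Z\|_1/s$.

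For necessity take the $2^m$ products of Pauli $Z$ operators, for which $N_{\rm Bell}=1$. With probability $3^{-N}$ a given qubit receives only eigenstates of $Z$ in $N$ samples. The success probability is thus at most $(1-3^{-N}/2)^m$.
\end{proof}

\section{Approximate and partial learning}\label{sec:partial}

A continuous family can only be learned approximately. Let $\NT(\CC,\epsilon)$ and $\NC(\CC,\epsilon)$ be the least numbers of samples that yield a unitary $V$ with $R(U,V)\le\epsilon$, with probability at least $2/3$ for every $U\in\CC$. For $E\ge\bar n$, we say that $\CC$ has \emph{output energy} $E$ if $U\rho U^\dagger$ has mean photon number at most $mE$ for all $U\in\CC$.

\begin{theorem}\label{th:approx}
If $\CC$ has output energy $E$ and $0<\epsilon<1$, then
\begin{multline}
 \NC(\CC,K\epsilon)\le\\
 K(k+m)\ln\Big(\frac{2+E}{\epsilon}\Big)\NT(\CC,\epsilon)+\frac K\epsilon .
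\end{multline}
The coherent samples may be measured one at a time.
\end{theorem}

The proof, in Appendix~\ref{app:approx}, is a local version of the counting argument of Section~\ref{sec:back}. One might expect the methods of Section~\ref{sec:nfl} to remove the term $m$. The next theorem shows that this is impossible.

\begin{theorem}\label{th:sep}
For every $r>0$ there is $c_r>0$ such that the following hold for every $0<\epsilon<1$ and all $m\ge m_0(r,\epsilon)$.

(i) Some set $\CC$ with output energy $\bar n+1$ satisfies
\begin{equation}
 \NT(\CC,\epsilon)\le10/\epsilon,\qquad\NC(\CC,c_r)\ge c_rm .
\end{equation}

(ii) The members of some set with output energy $\bar n+1$ have a one-bit property that one entangled sample reveals with certainty, but that takes at least $e^{c_rm}$ coherent samples to determine with probability $2/3$.
\end{theorem}

Thus, for fixed $r$, $E\ge\bar n+1$ and $\epsilon\le c_r/K$, the largest ratio $\NC(\CC,K\epsilon)/\NT(\CC,\epsilon)$ is $\Theta(m)$.

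The construction, given in Appendix~\ref{app:sep}, explains the contrast with Theorem~\ref{th:main}. The target writes a hint about itself onto a small fraction of its inputs, and the hint is masked by many random parameters. A reference system removes the mask without revealing most of those parameters. An approximate learner may leave them unknown, whereas a learner that must identify the target may not.

\section{Discussion}\label{sec:disc}

We have determined how much of the entanglement-assisted free lunch survives when copies are counted. For identifying a unitary, the exponential saving in distinct training states becomes a factor of order at most $k(m,r)$, and some families attain this factor. For $\bar n\ge1$ it is of order $\bar n\ln(2m)$, so it grows linearly with the photon number per mode and only logarithmically with the number of modes. An exponential saving in $m$ at fixed squeezing is likewise excluded for approximate learning with bounded output energy. It remains possible when only a property of the target is wanted.

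Our results have three limitations. First, the decoder in Theorem~\ref{th:main} is a joint, generally non-Gaussian measurement, and we do not claim that it is efficient. Entanglement may well simplify the measurement even where it saves little data. Second, the upper bounds concern training data with a thermal average input. They do not cover learners that apply the target repeatedly to one system or that tailor their probes to the family. Third, the target is noiseless. The separations of Refs.~\cite{chen,oh} show that noisy channels can behave very differently, and it would be valuable to know how the largest saving grows with the Kraus rank.

\appendix

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Suppose first that $Y\ge0$. For almost every $\alpha$, the function $\theta\mapsto(\PP Y)(e^{-i\theta}\alpha)$ is square integrable and has no negative Fourier modes. It is therefore the boundary value of an analytic matrix function $F$ on the unit disc. The Hermitian part $\Re F$ is the Poisson integral of $Y(e^{-i\theta}\alpha)$, so it is positive. The value $F(0)$ is the average of $Y$ over the circle.

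It follows that $Q=F(s+F)^{-1}$ is bounded and analytic. With $S=(s+F)^{-1}$ we have
\begin{equation*}
 \Re Q=S^\dagger(F^\dagger F+s\Re F)S\ge Q^\dagger Q .
\end{equation*}
By the mean value property, the average of $\|Q\|_2^2$ over the circle is at most $\Tr Q(0)\le\Tr F(0)/s$.

If $\|Fx\|>s\|x\|$, then $y=(s+F)x$ obeys $\|Qy\|=\|Fx\|>\|y\|/2$. Hence $\nu_s(F)\le\nu_{1/2}(Q)\le4\|Q\|_2^2$. The measure $\mu$ is phase invariant, so
\begin{equation*}
 \EE\,\nu_s(\PP Y)\le4\,\EE\Tr Y/s .
\end{equation*}
A general $Y$ equals $Y_1-Y_2+i(Y_3-Y_4)$ with $Y_j\ge0$ and $\Tr Y_j\le\|Y\|_1$. Apply the last bound to each $Y_j$ at threshold $s/4$, and use Eq.~\eqref{eq:weyl}. \hfill$\square$

\section{Proof of Theorem~\ref{th:approx}}\label{app:approx}

Let $n=\NT(\CC,\epsilon)$, and let $\mathcal S\subseteq\CC$ be a maximal subset whose pairwise risks exceed $4\epsilon$. The entangled learner identifies the members of $\mathcal S$.

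\paragraph*{Local size of $\mathcal S$.}
Fix $U\in\CC$ and $s\ge\epsilon$. Take $L$ members $V$ of $\mathcal S$ with $R(U,V)\le s$, and let $\omega$ be the uniform mixture of their states $\tau_V$. Let $\hat N$ be the total photon number of $A$ and $B$, and set
\begin{gather*}
 \kappa=5(k+m)\ln\frac{2+E}{\epsilon},\qquad\lambda=\frac{\epsilon}{1+E},\\
 H=2\kappa(\II-\Omega_U)+\lambda\hat N .
\end{gather*}
Equation~\eqref{eq:costs} and the energy bound give $\Tr\omega H\le4\kappa s+2m\epsilon$.

On $[0,1]$ we have $e^{-2\kappa(1-x)}\le x^\kappa+e^{-\kappa}$, as one sees by treating $x\ge1/2$ and $x<1/2$ separately. The Golden--Thompson inequality~\cite{ruskai} and Eq.~\eqref{eq:trace} then yield
\begin{align*}
 \Tr e^{-H}&\le\Tr\Omega_U^\kappa+e^{-\kappa}\Tr e^{-\lambda\hat N}\\
 &\le1+3^{-\kappa/k}+e^{-\kappa}(2/\lambda)^{2m}\le1+2\epsilon .
\end{align*}
By the Gibbs variational principle, the entropy of $\omega$ is at most $\Tr\omega H+\ln\Tr e^{-H}\le5\kappa s$. Fano's inequality, Holevo's bound and subadditivity now give $\frac23\ln L-\ln2\le5n\kappa s$. Therefore
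\begin{equation}\label{eq:local}
 L\le e^{Ds},\qquad D:=8n\kappa+2/\epsilon .
\end{equation}

\paragraph*{Reduction to classical data.}
Let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussians, and write $\xi(\psi)=\sum_i\xi_i\psi_i$ in a fixed orthonormal basis. The formula $\braket{\varphi|M(\mathcal B)|\psi}=\EE[1_{\mathcal B}\overline{\xi(\varphi)}\xi(\psi)]$ defines a measurement. In the state $\psi$ its outcome has density $|\xi(\psi)|^2$ relative to the Gaussian law.

Consider unit vectors $\psi,\varphi$ at trace distance $\Delta$, with phases chosen so that their overlap is nonnegative. The squared Hellinger distance of their outcomes is
\begin{equation*}
 h^2=\EE\big(|\xi(\psi)|-|\xi(\varphi)|\big)^2\le\|\psi-\varphi\|^2\le2\Delta^2 .
\end{equation*}
The operator $\ket\psi\!\bra\psi-\ket\varphi\!\bra\varphi$ has eigenvalues $\pm\Delta$. Hence the $L^1$ distance of the two densities is $\Delta\,\EE\big||\xi_1|^2-|\xi_2|^2\big|=\Delta$, which implies $h\ge\Delta/2$. Let $P_U$ be the joint law of the label and the outcome for one coherent sample. Averaging over $\alpha$ gives
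\begin{equation}\label{eq:hell}
 R(U,V)/4\le h^2(P_U,P_V)\le2R(U,V).
\end{equation}

\paragraph*{Selection.}
We use the robust tests of Le Cam and Birg\'e~\cite{lecam,birge}. For any laws $P$ and $P'$, there is a test on $N$ samples that selects one of them with the following guarantee. If the true law is within $h(P,P')/4$ of either one, the other is selected with probability at most $\exp[-cNh^2(P,P')]$.

Run one such test for each pair in $\mathcal S$. Output any member that wins against all members at risk at least $512\epsilon$ from it. By maximality, some $V_0\in\mathcal S$ has $R(U,V_0)\le4\epsilon$, where $U$ is the target. By Eq.~\eqref{eq:hell}, the guarantee applies to all the tests that $V_0$ must win. Group its opponents into shells $s_i\le R<2s_i$, where $s_i=2^i\cdot512\epsilon$. By Eq.~\eqref{eq:local}, $V_0$ loses one of these tests with probability at most
\begin{equation*}
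 \sum_{i\ge0}\exp(2Ds_i-cNs_i/4).
\end{equation*}
Since $D\epsilon\ge2$, this is below $1/3$ for $N=\lceil CD\rceil$. When $V_0$ wins them all, an output exists and lies within risk $512\epsilon$ of $V_0$. It then lies within risk $K\epsilon$ of $U$. \hfill$\square$

\section{Proof of Theorem~\ref{th:sep}}\label{app:sep}

We imitate a Pauli channel, of the kind used in Ref.~\cite{chen}, by a fixed unitary that draws its randomness from a control register. Exponential separations for properties of unitaries were found in a different access model in Ref.~\cite{acq}. In this appendix, implied constants may depend on $r$.

Take three groups of $m'=\lfloor m/3\rfloor$ modes and leave any others idle. The thermal probability of each Fock pattern of a group is at most $(1+\bar n)^{-m'}$.

\paragraph*{A hash of the parities.}
Let $y$ be the photon counts of a $\mu$-random coherent state $\ket\alpha$ on $m'$ modes. Write $y=2\lfloor y/2\rfloor+p$ with $p\in\mathbb F_2^{m'}$. Given $\alpha$ and $\lfloor y/2\rfloor$, the bits $p_j$ are independent. Their biases $\beta_j$, the conditional means of $(-1)^{p_j}$, are independent and identically distributed, with $\vartheta:=\EE\beta_j^2<1$.

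For $J\in\mathbb F_2^{d\times m'}$, Parseval's identity shows that the expected $\chi^2$ divergence of the conditional law of $Jp$ from the uniform law is
\begin{equation}\label{eq:hash}
 \sum_{0\ne u\in\mathbb F_2^d}\vartheta^{|J^Tu|},
\end{equation}
where $|\cdot|$ is the Hamming weight. Its mean over uniformly random $J$ is at most $2^d[(1+\vartheta)/2]^{m'}$. We can thus fix $d=\Theta(m)$ and $J$ so that \eqref{eq:hash} is $e^{-\Omega(m)}$. In particular $J$ is onto.

\paragraph*{The hint.}
Let $x$ and $y$ be Fock patterns of the first two groups, and let $\mathcal F$ be a set of patterns $x$. Write $y\oplus w$ for the result of adding $w\in\mathbb F_2^{m'}$ to the parity vector $p$ of $y$. A \emph{hint for} $s\in\mathbb F_2^d$ is any unitary of the form
\begin{equation}
 Q\ket{x,y}=\begin{cases}\sigma(x,y)\ket{x,y\oplus w(x)},&x\in\mathcal F,\\ \ket{x,y},&x\notin\mathcal F,\end{cases}
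\end{equation}
with $\sigma(x,y)=\pm1$ and $Jw(x)=s$. It adds at most one photon per mode. Photon counting on both halves of an entangled sample returns $x$ and $y$. If $x\in\mathcal F$ it also returns $y\oplus w(x)$, and hence $s$.

Now draw all the $\sigma(x,y)$ and $w(x)$ independently and uniformly, subject to $Jw(x)=s$. We claim that $N$ coherent samples of $Q$, averaged over this draw, are within trace distance $Ne^{-\Omega(m)}$ of a state that does not depend on $s$.

Let $\pi_i$ be the Poisson law of $x$ in the $i$th probe, given its label. Assign each pattern $x$ to a probe that maximizes $\pi_i(x)$. The weight that probe $i$ gives to patterns assigned elsewhere is at most $\sum_{j\ne i}\sum_x\sqrt{\pi_i(x)\pi_j(x)}$. This has mean at most $N\theta^{m'}$, where
\begin{equation*}
 \theta=\EE\,e^{-(|\alpha|-|\alpha'|)^2/2}<1
\end{equation*}
for independent single-mode labels $\alpha,\alpha'$. Projecting every probe onto its own patterns therefore changes the joint input by at most $N\theta^{m'/2}$ in expected norm. The projected probes read disjoint entries of $\sigma$ and $w$. So, up to an error $Ne^{-\Omega(m)}$, we may give each of the original probes its own independent copy of $Q$.

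For a single probe, the block of the output with both patterns outside $\mathcal F$ does not depend on $s$. Averaging over the signs removes all other off-diagonal entries. The only remaining dependence on $s$ is through the law of $y\oplus w$. Its part $\lfloor y/2\rfloor$ is unchanged, and its parity vector is uniform on the preimage of $Jp+s$ under $J$. By the bound on \eqref{eq:hash}, replacing this vector by a uniform one costs $e^{-\Omega(m)}$ in expected total variation. This proves the claim.

Part (ii) follows by taking $\mathcal F$ to contain all patterns, with the first bit of $s$ as the property.

\paragraph*{Proof of (i).}
Choose $\mathcal F$ with thermal probability between $\epsilon/8$ and $\epsilon/4$. Partition the patterns of the third group into $d$ cells, each of thermal probability at least $1/(2d)$. Both choices are possible for large $m$. Let $T_s$ multiply cell $i$ by $(-1)^{s_i}$. By Hoeffding's inequality and a union bound, there is a code $\mathcal S\subset\mathbb F_2^d$ of size $\lfloor e^{d/20}\rfloor$ with all pairwise distances in $[d/4,3d/4]$. Let $\CC$ consist of all $Q\otimes T_s$ with $s\in\mathcal S$ and $Q$ a hint for $s$.

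With probability at least $2/3$, one of $\lceil9/\epsilon\rceil$ entangled samples reveals $s$. The learner then outputs $\II\otimes T_s$. Since $|\Tr\rho Q|\ge1-\epsilon/2$, Eq.~\eqref{eq:costs} bounds its risk by $\epsilon$.

For distinct codewords, $|\Tr\rho\,T_sT_{s'}|\le3/4$. By Eq.~\eqref{eq:costs}, targets with different $s$ are at risk at least $7(1-t)/32$ from each other. If $c_r\le(1-t)/20$, an estimate with risk at most $c_r$ therefore determines $s$.

Draw $s$ uniformly from $\mathcal S$ and $Q$ as above. For $N\le d$, the claim shows that the first two groups raise the probability of guessing $s$ by only $o(1)$. For fixed labels, the joint output of the third group is a vector-valued polynomial of degree at most $N$ in the signs $(-1)^{s_i}$. These outputs span a space of dimension at most $\sum_{i\le N}\binom di$. This is at most $|\mathcal S|/2$ when $N\le c_rm$ and $c_r$ is small enough. The guessing probability is at most the dimension divided by $|\mathcal S|$, so the learner succeeds with probability at most $1/2+o(1)$. \hfill$\square$

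\end{document}
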